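# Crawling at resonance: a short proof by symmetry and power balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbelaiz, Franci, Leonard, Sepulchre, and Bamieh studied a two-segment crawler with anisotropic dry friction, driven by a hysteretic relay. They proved that, in the first-harmonic approximation and for an actuator strong enough to overcome friction, the speed is largest when the relay threshold equals the strain amplitude. The body then oscillates at its natural frequency. We give a shorter proof. Monotonicity of friction forces the two segments into antiphase, and a single inequality for the actuator power then identifies the optimum. Within the same approximation, the argument also covers the original smooth friction law, at any positive actuator strength. Independently, we give a short proof of their Hopf bifurcation theorem, weakening its condition $1<\gamma<\pi_l$ on the damping and the positive feedback gain to $\gamma\pi_l>1$.

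**Index Terms.** Soft robotics, relay feedback, resonance, harmonic balance.

## I. Introduction

A soft crawler turns periodic deformation into forward motion because it slides more easily in one direction than in the other. If its actuator switches in response to the measured strain, the rhythm is produced by the closed loop. The designer chooses a switching threshold, and the body determines the frequency. Which threshold gives the fastest gait?

Arbelaiz et al. [1] answered this question for the *excitable crawler* introduced in [2]. Their main result [1, Thm. VI.2 and Cor. VI.1] holds within a relay and first-harmonic approximation. It says that the best threshold equals the strain amplitude, that the resulting gait is resonant, and that this gait maximizes the average actuator power.

Their proof is the only one known to us, and most of its work precedes the optimization. It computes the describing function of the relay and imports from [3] that of the friction law, for an input of arbitrary bias and phase. It then reduces a trigonometric system in eight unknowns, distinguishing cases for the phases [1, App. III]. Finally, it eliminates the frequency and proves a feasibility lemma for the resulting constrained program.

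We replace these steps by two familiar ideas. The first is to compare two motions using the monotonicity of friction, as in the study of periodic crawling by Gidoni, Margheri, and Rebelo [4]. The second is that a bounded force does the most work when it has the sign of the velocity, which underlies autoresonant control [5] and is closely related to phase resonance [6]. For open-loop actuation, resonant crawling under sinusoidal forcing is treated in [3], and optimal periodic forcing of a two-mass worm in [7].

*Main Contributions.* We prove the resonance theorem of [1] directly from the balance conditions, including existence, uniqueness, the explicit optimum, and the statements on power (Theorem V.2 and Corollary V.3). The proof has no phase equations to solve and needs no feasibility lemma. It extends to the smooth friction law, still under relay actuation and harmonic balance (Proposition V.4). We also shorten the other long argument of [1], the proof of the paired Hopf bifurcation (Theorem IV.1). There we use the Hurwitz determinant, following Liu [8], after a change of parameter that makes its sign evident.

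*Paper Structure.* §II fixes notation and §III recalls the model. §IV states the Hopf theorem, which is proved in the Appendix. §V proves the main result, using only §II.a and §III. §VI concludes.

## II. Mathematical Preliminaries

*a) Notation and harmonic balance.* A prime on a signal denotes $d/dt$. For a frequency $\omega>0$, we regard periodic signals as functions of $\theta=\omega t$ and write $\langle f\rangle:=\frac1{2\pi}\int_0^{2\pi}f\,d\theta$. The space
$$\mathcal H:=\operatorname{span}\{1,\cos\theta,\sin\theta\}$$
is invariant under differentiation and time shifts. We write $f\simeq g$ if $\langle fh\rangle=\langle gh\rangle$ for every $h\in\mathcal H$, that is, if $f$ and $g$ have the same mean and the same fundamental harmonic. *Harmonic balance* seeks the unknown signals in $\mathcal H$ and imposes the equations of motion with $\simeq$ in place of $=$. *Testing with $h$* means multiplying by $h$ and averaging.

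*b) Stability and Hopf bifurcation.* The following textbook facts are used only for Theorem IV.1. By the Routh–Hurwitz criterion [9, Ch. XV], a real cubic $\lambda^3+c_2\lambda^2+c_1\lambda+c_0$ has all its roots in the open left half-plane if and only if $c_0$, $c_1$, and $E:=c_1c_2-c_0$ are positive. By Vieta's formulas, its roots satisfy Orlando's identity
$$E=-(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3).\tag{1}$$

**Theorem II.1** (Hopf bifurcation, from [10, Chs. 3 and 5]). *Along a branch of equilibria of a smooth one-parameter family of vector fields, let a simple pair of eigenvalues cross the imaginary axis at $\pm i\nu$, $\nu>0$, with nonzero speed. Let the other eigenvalues have negative real parts. Then a Hopf bifurcation occurs. At the bifurcation point, expand the field as $Ax+\frac12B(x,x)+\frac16C(x,x,x)+\cdots$, choose $q,w$ with $Aq=i\nu q$, $w^\top A=i\nu w^\top$, $w^\top q=1$, and set*
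$$R:=C(q,q,\bar q)+2B\big(q,(-A)^{-1}B(q,\bar q)\big)+B\big(\bar q,(2i\nu I-A)^{-1}B(q,q)\big).$$
*The bifurcation is subcritical if the first Lyapunov coefficient $l_1:=\Re(w^\top R)/(2\nu)$ is positive, and supercritical if it is negative.*

## III. The excitable crawler: Body & Controller

Let $v_1$ and $v_2$ be the velocities of the tail and the head, $s$ the strain, and $V$ the actuator voltage. Written segment by segment, the dimensionless body dynamics of [1, §III] are
$$v_1'+\pi_f\,\sigma(v_1)=-F,\qquad v_2'+\pi_f\,\sigma(v_2)=F,\qquad s'=v_2-v_1,\tag{2}$$
where the internal force is
$$F:=\pi_VV-\zeta s'-\tfrac12 s.$$
The controller and the smooth friction law $\sigma=\sigma_\pi$ are
$$V'=-\pi_cV^3+\pi_lV-\pi_ss,\qquad \sigma_\pi(v):=\frac{\tanh(\pi_\epsilon v+n_f)-\tanh n_f}{1+\tanh n_f}.\tag{3}$$

All of $\zeta,\pi_f,\pi_V,\pi_c,\pi_l,\pi_s,\pi_\epsilon,n_f$ are positive throughout. Time is measured in units of $1/\omega_n$, where $\omega_n$ is the undamped natural frequency of the body, so *resonance means $\omega=1$*. The velocity of the center of mass is $v_{\rm com}:=(v_1+v_2)/2$.

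## IV. Loss of stability of the resting states

When $2\pi_V\pi_s<\pi_l$, the system (2)–(3) has two nonzero equilibria. In the coordinates $(V,v_{\rm com},s,s')$ they are
$$x_\pm=\pm V_*\,(1,0,2\pi_V,0),\qquad V_*:=\sqrt{(\pi_l-2\pi_V\pi_s)/\pi_c}.$$
Let $k_j:=\pi_f\sigma_\pi^{(j)}(0)$, so that $k_1>0$, and let $\gamma:=k_1+2\zeta$. If $\gamma\pi_l>1$, the quadratic
$$Q(y):=y^2+\big(\gamma^2-\tfrac53\big)y-\tfrac23(\gamma\pi_l-1)$$
has one negative root and one positive root. Call the latter $\nu^2$, with $\nu>0$, and define
$$\pi_s^H:=\frac{1+2\gamma\pi_l-\nu^2}{6\gamma\pi_V}
=\frac1{\pi_V}\left(\frac\gamma{12}+\frac1{36\gamma}+\frac{\pi_l}3-\frac12\sqrt{\frac1{324\gamma^2}+\frac{\gamma^2}{36}+\frac{2\pi_l}{27\gamma}-\frac5{54}}\right).$$

**Theorem IV.1** (Paired Hopf bifurcation). *Assume $\gamma\pi_l>1$. Then $\pi_s^H>0$, the equilibria $x_\pm$ are locally asymptotically stable for $0<\pi_s<\pi_s^H$, and both undergo a Hopf bifurcation of frequency $\nu$ at $\pi_s=\pi_s^H$. The bifurcations are subcritical if the coefficient $l_1$ in (11) is positive, and supercritical if it is negative.*

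*Proof.* See the Appendix. ∎

Since $1<\gamma<\pi_l$ implies $\gamma\pi_l>1$, this contains [1, Prop. IV.1 and Thm. IV.2].

## V. The fastest gait: resonance from a power balance

We adopt the setting of [1, §VI]. The controller is replaced by a relay that switches to $-M$ when $s$ reaches $\beta$, and to $M>0$ when $s$ reaches $-\beta$. For a sinusoidal strain of amplitude $S\ge\beta>0$, this means
$$s=S\sin\theta,\qquad V=M\operatorname{sgn}\cos(\theta+\varphi),\qquad \varphi:=\arccos(\beta/S)\in[0,\tfrac\pi2).\tag{4}$$

**Definition V.1** (Harmonic gait). A *harmonic gait* consists of numbers $\omega>0$ and $S\ge\beta>0$ and velocities $v_1,v_2\in\mathcal H$ such that, with $s$ and $V$ given by (4),
$$v_1'+\pi_f\sigma(v_1)\simeq-F,\qquad v_2'+\pi_f\sigma(v_2)\simeq F,\qquad s'=v_2-v_1.\tag{5}$$
Its *speed* is $\bar v:=\langle v_{\rm com}\rangle$.

The sum and difference of the first two relations in (5) are the center-of-mass and strain balances of [1]. The problem is to maximize $\bar v$ over all harmonic gaits, with $\beta$ free and $M,\zeta,\pi_f,\pi_V,\sigma$ fixed.

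**Assumption 1** (Dry friction and sufficient actuation, as in [1]). The friction law is $\sigma(v)=\Delta$ for $v\ge0$ and $\sigma(v)=-1$ for $v<0$, where $0<\Delta<1$. Moreover $\alpha>\eta$, where
$$\alpha:=\frac{8\pi_VM}{\pi},\qquad \eta:=\frac{4\pi_f}{\pi}(1+\Delta)\sin\psi,\qquad \psi:=\frac{\pi\Delta}{1+\Delta}\in(0,\tfrac\pi2).$$

### A. Monotone friction forces antiphase motion

**Lemma V.1** (Antiphase). *If $\sigma$ is nondecreasing, then every harmonic gait satisfies*
$$v_1=\bar v-r\cos\theta,\qquad v_2=\bar v+r\cos\theta,\qquad r:=\omega S/2.\tag{6}$$

*Proof.* By (4), $F$ changes sign under $\theta\mapsto\theta+\pi$. Hence $u(\theta):=v_1(\theta+\pi)$ satisfies the same balance as $v_2$, and $d:=v_2-u\in\mathcal H$ satisfies
$$d'+\pi_f\big(\sigma(v_2)-\sigma(u)\big)\simeq0.$$
Testing with $d$ and using $\langle dd'\rangle=0$ gives $\big\langle(\sigma(v_2)-\sigma(u))(v_2-u)\big\rangle=0$. The integrand is nonnegative, and it is positive wherever $\sigma(v_2)\ne\sigma(u)$. So $\sigma(v_2)=\sigma(u)$ almost everywhere, and $d'\simeq0$. Since $d'\in\mathcal H$, the function $d$ is constant, and $\langle d\rangle=\langle s'\rangle=0$ gives $d=0$.

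Thus $v_1$ and $v_2$ have equal means and opposite oscillating parts. Their difference is $s'=2r\cos\theta$, which gives (6). ∎

Conversely, for velocities of the form (6), the tail's balance is the head's balance shifted by half a period. The harmonic gaits are therefore exactly the signals (4), (6) that satisfy the head's balance. Testing it with $1$, $\cos\theta$, and $\sin\theta$ gives
$$\langle\sigma(v_2)\rangle=0,\tag{7a}$$
$$\zeta r+\pi_f\langle\sigma(v_2)\cos\theta\rangle=\pi_V\langle V\cos\theta\rangle,\tag{7b}$$
$$(1-\omega^2)S=4\pi_V\langle V\sin\theta\rangle.\tag{7c}$$
Friction drops out of (7c) because $\sigma(v_2)$ is even in $\theta$. Since $s'=2r\cos\theta$, equation (7b) is the balance between dissipated and supplied power.

### B. The optimum

**Theorem V.2** (Crawling at resonance is optimal). *Under Assumption 1, there is exactly one harmonic gait of maximal speed. It satisfies*
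$$\beta^*=S^*=\frac{\alpha-\eta}{2\zeta},\qquad \omega^*=1,\qquad \bar v^*=\frac{\alpha-\eta}{4\zeta}\cos\psi.\tag{8}$$

*Proof.* Equation (7a) says that $v_2<0$ during the fraction $\Delta/(1+\Delta)$ of the cycle. By (6), this happens on the arc $|\theta-\pi|<\psi$, so (7a) is equivalent to
$$\bar v=r\cos\psi.$$
As $\cos\psi>0$, we must maximize $r$. The function $\sigma(v_2)-\Delta$ equals $-(1+\Delta)$ on that arc and vanishes elsewhere, so $\langle\sigma(v_2)\cos\theta\rangle=(1+\Delta)\sin\psi/\pi$. Four times (7b) now reads
$$4\zeta r+\eta=4\pi_V\langle V\cos\theta\rangle\le4\pi_VM\langle|\cos\theta|\rangle=\alpha.\tag{9}$$

Hence $r\le r^*:=(\alpha-\eta)/(4\zeta)$. Equality holds exactly when $V=M\operatorname{sgn}\cos\theta$, that is, when $\beta=S$. This voltage is even in $\theta$, so (7c) then holds if and only if $\omega=1$, which gives $S=2r^*$. Conversely, $r^*>0$ by assumption, and the values (8) satisfy all three equations (7). So the bound is attained by exactly one gait. ∎

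Let $\widehat V$ denote the fundamental harmonic of $V$. As in [1], the instantaneous actuator power is $\mathcal P:=s'\widehat V$.

**Corollary V.3** (Phase alignment and maximal power). *Under Assumption 1, the gait (8) uniquely maximizes $\langle\mathcal P\rangle$ among harmonic gaits. Along it, $\widehat V$ is in phase with $s'$ and $\mathcal P\ge0$ at all times.*

*Proof.* By (9), $\langle\mathcal P\rangle=2r\langle V\cos\theta\rangle\le4Mr^*/\pi$, with equality exactly at (8). There $V=M\operatorname{sgn}\cos\theta$, so $\widehat V=\frac{4M}\pi\cos\theta$ and $\mathcal P=\frac{4M}\pi S^*\cos^2\theta$. ∎

This completes the proof of the main result.

**Remark 1** (The formulation in [1]). Theorem VI.2 of [1] states the optimum in the variables $S$ and $Z:=\beta/S$. Since $\widehat V=\frac{4M}\pi\cos(\theta+\varphi)$, equations (7b)–(7c) read
$$2\zeta\omega S=\alpha Z-\eta,\qquad \alpha\sqrt{1-Z^2}+S(1-\omega^2)=0.$$
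Eliminating $\omega>0$ gives exactly the constraints of the program in [1], whose objective $Z$ increases with $r=\omega S/2$. Thus (8) says that this program has the unique maximizer $Z^*=1$, $S^*=(\alpha-\eta)/(2\zeta)$.

### C. Smooth friction

The dry friction law provides the closed form (8), but resonance remains optimal for the friction law of the original model.

**Proposition V.4** (Resonance with smooth friction). *Let $\sigma=\sigma_\pi$ and $M>0$. There is exactly one harmonic gait of maximal speed. It has $\beta=S$ and $\omega=1$, and the conclusions of Corollary V.3 hold for it.*

*Proof.* Lemma V.1 and (7) still apply. Since $\sigma_\pi$ has positive derivative and $\sigma_\pi(0)=0$, equation (7a) determines $\bar v$ as a smooth function of $r\ge0$. Put $x:=n_f+\pi_\epsilon\bar v$. Pairing $\theta$ with $\theta+\pi$, we can write (7a) as
$$\tanh n_f=\big\langle\tanh(x+\pi_\epsilon r\cos\theta)\big\rangle=\left\langle\frac{\sinh2x}{\cosh2x+\cosh(2\pi_\epsilon r\cos\theta)}\right\rangle.$$
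The last expression shows that $x>0$ and that the average is strictly decreasing in $r$. The middle one shows that it is strictly increasing in $x$. So $\bar v(r)$ is strictly increasing, and again we must maximize $r$.

Set $u_r:=\bar v(r)+r\cos\theta$ and $N(r):=\langle\sigma(u_r)\cos\theta\rangle$. By (7a), for all $r,\rho\ge0$,
$$(r-\rho)\big(N(r)-N(\rho)\big)=\big\langle(u_r-u_\rho)(\sigma(u_r)-\sigma(u_\rho))\big\rangle\ge0.$$
Hence the left side $\zeta r+\pi_fN(r)$ of (7b) increases continuously and strictly from $0$ to $\infty$. It equals $\alpha/4$ at a unique $r^*>0$. The right side of (7b) is at most $\alpha/4$, with equality exactly when $\beta=S$, and in that case (7c) is equivalent to $\omega=1$. The unique fastest gait is therefore $\beta=S=2r^*$, $\omega=1$, $\bar v=\bar v(r^*)$. The proof of Corollary V.3 is unchanged. ∎

## VI. Conclusion & Perspectives

Within harmonic balance, the optimality of resonance has a short explanation. Monotone friction makes the segments move in antiphase, and the speed grows with the amplitude of their velocities. That amplitude is largest when the voltage always has the sign of the strain rate. Such a voltage has no component along the strain, so inertia and elasticity must cancel, which is resonance.

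Like the theorem of [1], the results of §V concern the first-harmonic equations and make no claim about exact periodic orbits. Bounding the difference between the two remains a natural next step.

## Appendix: Proof of Theorem IV.1

### A. Stability and transversality

Put $a:=3\pi_cV_*^2-\pi_l=2\pi_l-6\pi_V\pi_s$ and $D(\lambda):=\lambda^2+\gamma\lambda+1$. The Jacobian at either equilibrium is
$$A=\begin{bmatrix}-a&0&-\pi_s&0\\0&-k_1&0&0\\0&0&0&1\\2\pi_V&0&-1&-\gamma\end{bmatrix}.$$
Its eigenvalues are $-k_1<0$ and the roots of
$$p(\lambda):=(\lambda+a)D(\lambda)+2\pi_V\pi_s=\lambda^3+c_2\lambda^2+c_1\lambda+c_0.$$
Here $c_0=2(\pi_l-2\pi_V\pi_s)=2\pi_cV_*^2$, so $x_\pm$ exist whenever $c_0>0$.

Take as parameter $y:=c_1=1+2\gamma\pi_l-6\gamma\pi_V\pi_s$. It decreases affinely with $\pi_s$ and equals $\nu^2$ at $\pi_s^H$. Then
$$\gamma c_2=y+\gamma^2-1,\qquad \gamma c_0=\tfrac23(y+\gamma\pi_l-1),\qquad \gamma E=Q(y).\tag{10}$$
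Thus, for $y>0$, we have $c_0,c_1>0$, and $E$ has the sign of $y-\nu^2$. By the Routh–Hurwitz criterion, $p$ is stable exactly when $y>\nu^2$, that is, when $\pi_s<\pi_s^H$. At $\pi_s=0$ the polynomial $p=(\lambda+2\pi_l)D$ is stable, so $\pi_s^H>0$.

At $\pi_s^H$ we have $E=0$, so $p=(\lambda+c_2)(\lambda^2+\nu^2)$ with $c_2=c_0/\nu^2>0$. These simple roots continue smoothly as $\lambda,\bar\lambda$ and a real root $\lambda_3$, and (1) becomes $E=-2\Re(\lambda)|\lambda+\lambda_3|^2$. Since $\nu^2$ is the larger root of $Q$, (10) gives $dE/d\pi_s<0$ at $\pi_s^H$. Hence $d\Re(\lambda)/d\pi_s>0$ there, and Theorem II.1 applies at both equilibria.

### B. Criticality

At $\pi_s^H$, the equation $p(i\nu)=0$ shows that we may take
$$q=\Big(\frac{D(i\nu)}{2\pi_V},\,0,\,1,\,i\nu\Big)^{\!\top},\qquad w=\frac{\big(2\pi_V,\;0,\;(\gamma+i\nu)(a+i\nu),\;a+i\nu\big)^\top}{p'(i\nu)},$$
where $p'=dp/d\lambda$. From (2)–(3), the quadratic terms at $x_\pm$ are
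$$B(x,z)=-\big(\pm6\pi_cV_*x_1z_1,\;\;k_2(x_2z_2+\tfrac14x_4z_4),\;\;0,\;\;k_2(x_2z_4+x_4z_2)\big)^\top,$$
and $C(q,q,\bar q)=-\big(6\pi_cq_1|q_1|^2,\,0,\,0,\,\tfrac14k_3q_4|q_4|^2\big)^\top$. Since $w_2=0$ and $R_3=0$, only $R_1$ and $R_4$ matter.

Both $B(q,\bar q)$ and $B(q,q)$ have the form $b=(b_1,b_2,0,0)^\top$. The first two entries of $(\lambda I-A)^{-1}b$ are $b_1D(\lambda)/p(\lambda)$ and $b_2/(\lambda+k_1)$. Because $q_2=0$, its other entries do not enter $R_1$ or $R_4$. Taking $\lambda=0$ and $\lambda=2i\nu$, and using $p(0)=c_0=2\pi_cV_*^2$, we obtain
$$R_1=6\pi_cq_1|q_1|^2\left(5+\frac{3c_0D(2i\nu)}{p(2i\nu)}\right),\qquad R_4=\frac{i\nu^3}4\left(\frac{2k_2^2}{k_1}+\frac{k_2^2}{k_1+2i\nu}-k_3\right).$$
Therefore, at both equilibria,
$$l_1=\frac1{2\nu}\,\Re\,\frac{2\pi_VR_1+(a+i\nu)R_4}{p'(i\nu)},\tag{11}$$
and Theorem II.1 gives the stated criticality. ∎

Up to a positive normalization, (11) is the coefficient defined in [1, App. I.C]. When comparing the expanded formulas, the term $-3\pi_cV_\pm^2$ printed in the quantity $h_3$ there should be read as $+3\pi_cV_\pm^2$.

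## References

[1] J. Arbelaiz, A. Franci, N. E. Leonard, R. Sepulchre, and B. Bamieh, "Spiking control systems for soft robotics: a rhythmic case study in a soft robotic crawler," arXiv:2509.02968, 2025.

[2] J. Arbelaiz, A. Franci, N. E. Leonard, R. Sepulchre, and B. Bamieh, "Excitable crawling," preprint, 2024.

[3] Y. Shen, N. E. Leonard, B. Bamieh, and J. Arbelaiz, "Optimal gait design for nonlinear soft robotic crawlers," *IEEE Control Systems Letters*, 2024.

[4] P. Gidoni, A. Margheri, and C. Rebelo, "Limit cycles for dynamic crawling locomotors with periodic prescribed shape," arXiv:2210.06131, 2022.

[5] V. I. Babitsky, "Autoresonant mechatronic systems," *Mechatronics*, vol. 5, 1995.

[6] M. Volvert and G. Kerschen, "Phase resonance nonlinear modes of mechanical systems," arXiv:2010.14892, 2020.

[7] N.-S. P. Hyun and E. I. Verriest, "Optimal periodic locomotion for a two piece worm with an asymmetric dry friction model," arXiv:1710.08546, 2017.

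[8] W.-M. Liu, "Criterion of Hopf bifurcations without using eigenvalues," *J. Math. Anal. Appl.*, vol. 182, pp. 250–256, 1994.

[9] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[10] Y. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 4th ed. Springer, 2023.
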